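# Pairwise Effective Stiffness: Linear-Size Finite Element Sparsifiers in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avron and Toledo proved that $O(n\log n)$ elements, sampled by effective stiffness, spectrally approximate an $n$-by-$n$ finite element matrix. Computing their probabilities is as expensive as solving the linear system. We give an algorithm that selects only $O(n/\epsilon^2)$ of the $m$ elements, which is optimal, and runs in time $\tilde O(mn^{\gamma}\sqrt{\chi}/\epsilon^2)$ for any fixed $\gamma>0$. The elements must have bounded size. The parameter $\chi$ measures how well a single element is described by the effective stiffnesses of its pairs of nodes. It is $1$ for all trusses and frames, and finite for the usual scalar and elasticity elements. The global condition number affects only the running time, and only polylogarithmically. Sparsifiers of this size were known to exist, but even for trusses the known constructions take at least quadratic time. Our algorithm never solves a system in the given matrix.

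## 1 Introduction

We study how quickly a finite element matrix $K=\sum_{e=1}^mK_e$ can be replaced by a reweighted sum of a few of its elements. Avron and Toledo [3, Theorem 5.3] extended effective resistance sampling [25] to this setting and obtained sparsifiers with $O(n\log n)$ elements. The first two problems they left open are the cost of the sampling probabilities and the number of elements. We address both at once, for elements whose rigidity can be tested on pairs of nodes: we find $O(n)$ elements in almost-linear time.

The size alone is well understood. De Carli Silva, Harvey and Sato [9] extended the theorem of Batson, Spielman and Srivastava [5] to summands of any rank, and found $O(n/\epsilon^2)$ elements in time $O(mn^3/\epsilon^2)$. That many are needed already for Laplacians [5]. Recent refinements [4, 16] concern summands of large rank.

The running time is the obstacle. The faster linear-size constructions [14, 20, 21, 30] need either a fast solver for $K$ or an input normalized so that $K=I$. Iterative row sampling [8] reduces the problem to solving systems with $\tilde O(n)$ nonzeros, which gives time $\tilde O(m+n^2)$ with conjugate gradients in exact arithmetic. A fast solver is a lot to ask for. Kyng and Zhang [19] showed that one for two-dimensional trusses would give one for general linear systems with polynomially bounded entries and condition number.

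Nearly-linear time sparsifiers are known for classes that have fast solvers. These include Laplacians [25, 26], connection Laplacians [18], and Gram matrices of factors with two nonzeros per row [15]. Scalar elliptic problems reduce to Laplacians element by element [2, 6]. A truss does not fall in these classes, since a bar constrains only one direction at each of its nodes. Hansen and Ghrist [13] proposed looking for fast sparsification algorithms for cellular sheaves. Sheaf Laplacians on graphs, trusses among them, are exactly the sums of two-node elements. We know of no published subquadratic algorithm that sparsifies them to $O(n)$, or even $O(n\log n)$, elements.

Our approach is to select a constant fraction of the elements and to cut their nodes into $O(n)$ copies in total. We do this so that the resulting model has a fast solver, whether or not $K$ has one. We sparsify that model and repeat.

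The proof uses several earlier ideas. Sparsifying well-connected parts of a graph separately is due to Spielman and Teng [26]. The link between many large eigenvalues and small dense sets is due to Arora, Barak and Steurer [1] and, for small eigenvalue thresholds, to Steurer [27]; we prove an almost-linear time version. We also use the coherence-reducing weights of Cohen et al. [8], a scaling and trace argument like that for block design matrices [10], and the randomized barrier method of Lee and Sun [20]. Cutting nodes into copies is familiar from domain decomposition [11].

The result is a sparsifier and not a solver, and it does not cover every type of element. Section 7 lists its limitations.

## 2 Preliminaries

### 2.1 Notation

We write $A\preceq B$ if $B-A$ is positive semidefinite, $\|A\|$ for the spectral norm, and $A^+$ for the pseudoinverse. Time is counted in exact real operations, including square roots and random draws.

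The parameters $k\ge2$ and $\gamma\in(0,1)$ are fixed, and constants may depend on them. With the parameters of Theorem 5.1, put
$$L=\log\frac{2mn\kappa\chi}{\epsilon\delta}.$$
The notation $\tilde O$ hides a fixed power of $L$. "W.h.p." means with failure probability at most $\exp(-CL)$, for a constant $C$ of our choice. This permits a union bound over all subroutine calls.

### 2.2 Matrix inequalities

We use the following consequence of the matrix Chernoff bound.

**Theorem 2.1** ([29, Theorem 1.1]). *Let $A_1,A_2,\dots$ be finitely many independent positive semidefinite $N$-by-$N$ matrices with $\|A_i\|\le\zeta$ and $\|\mathrm E\sum_iA_i\|\le\mu$. For $x\ge\mu$,*
$$\Pr\Big(\Big\|\sum_iA_i\Big\|\ge x\Big)\le N(3\mu/x)^{x/\zeta}.$$

We also use the Lieb–Thirring inequality [22]: $\operatorname{Tr}(R^{1/2}BR^{1/2})^p\le\operatorname{Tr}(R^pB^p)$ for $R,B\succeq0$ and $p\ge1$.

### 2.3 Computing with matrix-vector products

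Three standard tools apply to a matrix $B$ that is available only through products with vectors.

* **Row norms** [7, 25]. With $O(L)$ products we obtain, w.h.p. and for every row of $B$, a number between its squared norm and twice its squared norm.
* **Power method** [17]. If $B$ is symmetric, $O(L)$ products give w.h.p. a number in $[\|B\|/2,\|B\|]$.
* **Inverse square roots.** For $0<a\le b$ there is a polynomial $\psi$ of degree $O(\sqrt{b/a}\,\log(2b/a))$ with $\frac12\le x\psi(x)^2\le1$ on $[a,b]$. A Chebyshev interpolant of $0.85\,x^{-1/2}$ has this property [28, Theorem 8.2].

The next lemma is a form of randomized subspace iteration [12] followed by deflation [23].

**Lemma 2.2.** *Let $G$ be $N$-by-$N$ with $\exp(-O(L))I\preceq G\preceq2I$, and suppose that at most $r$ of its eigenvalues are below $1/2$. Let a product with $G$ cost $W\ge N$. In time $\tilde O(Wr^2)$ we can build w.h.p. a square matrix $Z$ with $\frac1{27}I\preceq Z^TGZ\preceq4I$. Products with $Z$ and $Z^T$ cost $O(Nr)$.*

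*Proof.* We may assume $1\le r\le N$. Let $B=I-G/2$ and let $\Omega$ be an $N$-by-$r$ Gaussian matrix. In an eigenbasis of $B$, let subscript $1$ denote the top $r$ coordinates and subscript $2$ the others, on which $0\preceq B\preceq\frac34I$. The distance from a row of $\Omega_1$ to the span of its other rows is the absolute value of a standard Gaussian. Hence $\|\Omega_1^{-1}\|\|\Omega_2\|\le\exp(O(L))$ w.h.p.

Let $Q$ be an orthonormal basis of $\operatorname{range}(B^t\Omega)$, and put $\Pi=QQ^T$ and $\Pi'=I-\Pi$. Take a unit vector $y$ with $\Pi y=0$ and let $z=B^ty$. Then $\Omega_1^Tz_1=-\Omega_2^Tz_2$, so $\|z\|\le\exp(O(L))(3/4)^t$. The component of $y$ on the eigenvalues of $G$ below $1/4$ therefore has norm at most $\exp(O(L))(6/7)^t$. For a suitable $t=O(L)$ this gives $y^TG^{-1}y\le5$. Thus $\|G^{-1/2}\Pi'\|^2\le5$, which means $\Pi'\preceq5G$.

Let $G'=\Pi G\Pi+\Pi'$. We have
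$$G\preceq2\Pi G\Pi+2\Pi'G\Pi'\preceq4G',\qquad G'\preceq2G+2\Pi'G\Pi'+\Pi'\preceq27G.$$
Factor $Q^TGQ=C^TC$ and set $Z=\Pi'+QC^{-1}Q^T$. Then $Z^TG'Z=I$, and the claim follows. ∎

## 3 Nodal Formulation of Finite Element Matrices

A *finite element matrix* is an $n$-by-$n$ sum $K=\sum_{e=1}^mK_e$ of positive semidefinite *element matrices*, as in [3, 24]. We also assume that the $n$ indices are partitioned into *nodes*. In elasticity, for example, a node consists of the displacement coordinates of one point. Each $K_e$ is zero outside the rows and columns of a given set of nodes. The *size* of $e$ is the total number of indices in these nodes.

The *leverage* $\tau_e$ is the least $\tau$ with $K_e\preceq\tau K$, and $\tau_K=\sum_e\tau_e$. For the well-formed matrices of [3] this is the leverage defined there, by the variational description of the Schur complement. We do not need well-formedness or any assumption on the mesh.

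## 4 Effective Stiffness of a Pair of Nodes

In [3], the effective stiffness describes the response of the whole structure to a load on one element. We apply the same construction one level down, to the response of one element to a load on two of its nodes.

**Definition 4.1.** Let $u,v$ be distinct nodes of $e$. Their *pairwise effective stiffness* is the positive semidefinite matrix $S_{e,uv}$ given by
$$x^TS_{e,uv}x=\min\{y^TK_ey:\ y\text{ agrees with }x\text{ on }u\text{ and }v\}.$$
Let $H_e=\sum_{\{u,v\}}S_{e,uv}$, or $H_e=K_e$ if $e$ has one node. Let $\chi_e$ be the least number $c\ge1$ with $K_e\preceq cH_e$, or $\infty$ if there is none. The *pair condition number* is $\chi=\max_e\chi_e$.

Each $S_{e,uv}$ is a Schur complement of $K_e$ and satisfies $S_{e,uv}\preceq K_e$. For elements of bounded size, it takes constant time to compute these matrices and to estimate $\chi_e$ within a constant factor. Multiplying $K_e$ by a positive scalar does not change $\chi_e$, so jumps in stiffness between elements have no effect on $\chi$.

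Comparing the null spaces of $H_e$ and $K_e$ shows when $\chi_e$ is finite. This happens exactly when every vector that agrees on each pair of nodes with some null vector of $K_e$ is itself a null vector. Here are the main examples.

* **Two-node elements.** Here $H_e=K_e$ and $\chi_e=1$, however singular $K_e$ is. This covers all trusses, frames and sheaf Laplacians on graphs.
* **Scalar elements.** If the null space on the element consists of the constants, the criterion holds trivially.
* **Elasticity.** Suppose that the positions $p_u$ of the nodes affinely span the space, and that the null space on the element consists of the infinitesimal rigid motions. A displacement that is rigid on all pairs satisfies $(x_u-x_v)^T(p_u-p_v)=0$. Subtract a rigid motion so that it vanishes on a nondegenerate simplex. The same equations then force it to vanish on every node, so $\chi_e<\infty$.

## 5 Linear-Size Sampling Without a Global Solver

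We can now state the main result.

**Theorem 5.1.** *Fix $k$ and $\gamma>0$. Let $K=\sum_{e=1}^mK_e\neq0$ be an $n$-by-$n$ finite element matrix with elements of size at most $k$ and pair condition number $\chi<\infty$. Let $\kappa$ be a given upper bound on the ratio of its largest and smallest nonzero eigenvalues, and let $\epsilon,\delta\in(0,1/2]$. There is a randomized algorithm that runs in time*
$$\tilde O\big(m\,n^{\gamma}\sqrt\chi\,/\epsilon^{2}\big)$$
*and, with probability at least $1-\delta$, returns weights $s_e\ge0$, of which $O(n/\epsilon^2)$ are nonzero, such that*
$$(1-\epsilon)K\preceq\sum_{e=1}^ms_eK_e\preceq(1+\epsilon)K.$$
*The constant in the number of elements depends only on $k$ and $\gamma$.*

We first normalize the input. By adding indices and nodes on which all elements are zero, we arrange that every node has exactly $k$ indices and every element has an ordered list of exactly $k$ distinct nodes. This can only increase $H_e$, so
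$$k^{-2}H_e\preceq K_e\preceq\chi H_e.\tag{5.1}$$
From now on $n$ denotes the number of nodes, which is at most the original $n$ plus a constant. Adding unused nodes lets us assume that $n$ exceeds any required constant. We scale $K$ to have trace $1$, and put
$$\sigma=n^\gamma,\qquad\lambda_0=1/(kn\kappa).$$
Every nonzero eigenvalue of $K$ is at least $\lambda_0$.

The proof rests on four lemmas. The first two concern unweighted multigraphs without loops. For a vertex set $Y$, let $A_Y$ be the adjacency matrix of the subgraph it induces.

**Lemma 5.2.** *For all constants $\theta,\rho\in(0,1)$ there is a constant $\beta>0$ with the following property. Consider a multigraph with $b\le2n$ vertices, $f$ edges and degrees at most $D$. In time $\tilde O((b+f)\sigma^2)$ we can w.h.p. partition its vertices into*

1. *a set $Y$ with $\operatorname{Tr}\big(A_Y/(\theta D)\big)^{2T}\le\sigma^4$, where $T=\lfloor\log\sigma/\log(1/\theta)\rfloor$;*
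2. *clusters, each of at most $b/\sigma$ vertices and inducing minimum degree at least $\beta D$;*
3. *at most $\rho b$ other vertices.*

*Proof.* Put $\eta=\theta^{2/\gamma}$ and $\beta=\eta^2/6144$. Since $n$ is large, $T\ge\log\sigma/(2\log(1/\theta))$, and so $\eta^T\le1/n\le\sigma^2/b$.

For the current set $Y$ let $P=A_Y/D$, and let $q_t(i)$ be the squared norm of row $i$ of $P^t$. The matrix $P$ is symmetric and nonnegative, with row sums at most $1$. Hence $q_t(i)$ does not increase when $t$ grows or when other vertices are deleted.

*An attempt.* Start with $t=0$, and with $Y$ the set of all vertices not yet in a cluster. We maintain the invariant $q_t(i)\le\eta^t$ for all $i\in Y$. While $\eta^t>\sigma^2/b$, estimate the row norms $q_{t+1}$, and let $\mathcal I$ be the set of vertices whose estimate exceeds $\eta^{t+1}$. If $|\mathcal I|\le\rho b/T$, delete $\mathcal I$ from $Y$ and increase $t$. Otherwise the attempt fails.

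An attempt that does not fail ends with $t\le T$ and has deleted at most $\rho b$ vertices. It has $\operatorname{Tr}P^{2T}\le\sum_iq_t(i)\le\sigma^2$. As $\theta^{-2T}\le\sigma^2$, this gives the required partition.

We will show that a failed attempt yields a new cluster of $\Omega(b/(\sigma^2\log n))$ vertices. We then restore the deleted vertices and start a new attempt. There are thus $\tilde O(\sigma^2)$ attempts.

*Dense level sets.* Suppose the attempt fails at step $t$. Put $\mu=\eta^t$ and $Z=P^t+P^{t+1}$. Every row $z$ of the symmetric matrix $Z$ has $\|z\|_1\le2$ and $\|z\|^2\le4\mu$. If $z$ is row $i$ and $i\in\mathcal I$, nonnegativity gives
$$z^TPz\ge2q_{t+1}(i)\ge\eta\mu.$$

Let $w_{jl}=\min(z_j,z_l)$, so that $z_jz_l\le w_{jl}(z_j+z_l)$, and let $\ell_0=\eta\mu/8$. The terms with $w_{jl}<\ell_0$ contribute at most $4\ell_0=\eta\mu/2$ to $z^TPz$. Also $\sum_{j,l}P_{jl}(z_j+z_l)^2\le16\mu$. By Cauchy–Schwarz,
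$$\sum_{w_{jl}\ge\ell_0}P_{jl}w_{jl}^2\ge\eta^2\mu/64 .$$
Let $\ell$ range over the $O(\log n)$ levels $\ell_0,2\ell_0,4\ell_0,\dots$ that are at most $2$. Put $V_{i,\ell}=\{j:Z_{ij}\ge\ell\}$, and write $P(V)=\sum_{j,l\in V}P_{jl}$. Summing over the levels gives
$$\sum_\ell\ell^2P(V_{i,\ell})\ge\eta^2\mu/256,\qquad\sum_\ell\ell^2|V_{i,\ell}|\le\tfrac43\|z\|^2\le6\mu .$$

The *core* of a set $V$ is what remains after repeatedly deleting vertices of induced degree below $\beta D$. It is monotone in $V$ and can be computed in linear time. Each deletion lowers $P(V)$ by at most $2\beta$, so $P(V)\le2\beta|V|+|\operatorname{core}V|$. Writing $C_{i,\ell}=\operatorname{core}V_{i,\ell}$, we obtain
$$\sum_\ell\ell^2|C_{i,\ell}|\ge\eta^2\mu/512\qquad(i\in\mathcal I).$$

Put $g=4\mu/\ell^2$. By averaging, some level satisfies
$$\sum_{i\in\mathcal I}|C_{i,\ell}|=\Omega(g|\mathcal I|/\log n).\tag{5.2}$$
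At any level, each $V_{i,\ell}$ has at most $g$ vertices, and by symmetry each vertex lies in at most $g$ of these sets. In particular $g\ge1$ at the level of (5.2). At every level $g\le256/(\eta^2\mu)=O(b/\sigma^2)$.

*Finding many cores at once.* For a level with $g\ge1$, draw $h=\lceil b/(g\sigma^2)\rceil$ seeds independently and uniformly from $\mathcal I$. Then $gh=\Theta(b/\sigma^2)$, so $gh\le|\mathcal I|$. Estimate the squared row norms of the matrix formed by the seed columns of $Z$. Let $V$ be the set of rows whose estimate is at least $\ell^2$.

We have $|V|\le2gh\le b/\sigma$. Moreover $V\supseteq V_{i,\ell}$ for every seed $i$, so $\operatorname{core}V$ contains the union of the sets $C_{i,\ell}$ over the seeds.

A vertex that lies in $a\le g$ of the sets $C_{i,\ell}$, $i\in\mathcal I$, is in this union with probability $1-(1-a/|\mathcal I|)^h\ge ah/(2|\mathcal I|)$. At the level of (5.2), the union therefore has expected size $\Omega(gh/\log n)$. Its size never exceeds $gh$, so it has size $\Omega(gh/\log n)$ with probability $\Omega(1/\log n)$.

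We try every level $O(L^2)$ times and take the largest core found as the new cluster. Each attempt, including this search, uses $\tilde O(1)$ products with $P$ and $\tilde O(1)$ core computations. ∎

To *split* a vertex is to replace it by several copies and distribute its edges among them.

**Lemma 5.3.** *For every constant $\theta\in(0,1)$ there is a constant $c(\theta)\in(0,1)$ with the following property. Given a multigraph with $n$ vertices and $m\ge n$ edges, we can w.h.p., in time $\tilde O(m\sigma^2)$, split it into at most $2n$ vertices and find disjoint vertex sets, called pieces, such that:*

1. *the pieces induce $m'\ge c(\theta)m$ edges in total;*
2. *for some integer $T\ge1$, every piece $Y$ satisfies*
$$\operatorname{Tr}\Big(\frac{n}{\theta m'}A_Y\Big)^{2T}\le\sigma^4 .$$

*Proof.* Split the vertices so that all degrees are at most $D=\lceil2m/n\rceil\le3m/n$. This takes at most $2m/D+n\le2n$ vertices.

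At stage $j$ we have disjoint sets, each of at most $2n/\sigma^j$ vertices, that induce at least $a_jm$ edges in total. At stage $0$ there is one set and $a_0=1$. Apply Lemma 5.2 to each set, with parameters $\theta a_j/6$ and $a_j/24$, and let $\beta_j$ be its constant. The vertices of the third kind touch at most $(a_j/24)\,2nD\le a_jm/4$ edges.

If the sets $Y$ induce $m'\ge a_jm/2$ edges, we output them. They satisfy the trace bound because $\theta a_jD/6\le\theta m'/n$.

Otherwise the clusters touch at least $a_jm/4$ edges. They then contain at least $a_jm/(4D)$ vertices and induce at least $\beta_ja_jm/8$ edges. We continue with the clusters and $a_{j+1}=\beta_ja_j/8$.

A set that induces an edge has at least two vertices, so the process stops by stage $\lceil1/\gamma\rceil$. All the $a_j$ up to that stage are constants. ∎

The next lemma is the main step. It puts a constant fraction of the elements in a normalized form that can be applied quickly, in a space of dimension only $O(n)$.

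**Lemma 5.4.** *There are constants $C_0,c>0$ with the following property. Let $K'$ be a sum of $m\ge C_0n$ elements that satisfy (5.1), with $\operatorname{Tr}K'\le2$. In time $\tilde O(m\sigma^8\sqrt\chi)$ we can w.h.p. construct*

* *a set $E'$ of $m'\ge cm$ elements, with weights $w_e\in(0,1]$ of which at least half equal $1$;*
* *a matrix $U$ with $N\le k^3n$ columns and a block $U_e$ of $O(1)$ rows for each $e\in E'$.*

*They satisfy $\|U\|\le1$ and, for some matrix $\Xi$,*
$$w_eK_e=\Xi^TU_e^TU_e\,\Xi\quad(e\in E'),\qquad\Xi^T\Xi\preceq2(K'+\lambda_0I).\tag{5.3}$$
*Products with $U$ and $U^T$ cost $\tilde O(m\sigma^4\sqrt\chi)$.*

*Proof.* *Step 1: choosing the elements.* Number the pairs of positions in a list of $k$ nodes by $j=1,\dots,\binom k2$. The multigraph $\Gamma_j$ has one edge for each element, joining its nodes in the $j$th pair of positions. Define, from the last $j$ to the first,
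$$\theta_j=\frac1{16k^3}\prod_{i>j}c(\theta_i).$$
For $j=1,2,\dots$ in turn, apply Lemma 5.3 with $\theta_j$ to $\Gamma_j$ restricted to the surviving elements. Keep the $m_j$ elements whose edges lie inside pieces. For large $C_0$, at least $n$ elements survive throughout.

The final set $E'$ has $m'\ge cm$ elements, and $m'\ge16k^3\theta_jm_j$ for all $j$. Put $\alpha=2k^3n/m'$, so that $8\alpha\le n/(\theta_jm_j)$. Deleting edges cannot increase a count of closed walks. Hence, keeping only the edges of $E'$, every piece of every $\Gamma_j$ satisfies
$$\operatorname{Tr}(8\alpha A_Y)^{2T}\le\sigma^4\quad\text{for some }T\ge1.\tag{5.4}$$

*Step 2: the cut model.* Give $k$ new unknowns to each vertex of each piece of each $\Gamma_j$. There are at most $k^2n$ such vertices, and so $N\le k^3n$ unknowns. Let $\Lambda$ be the map that copies the unknowns of each node to all its copies. Then $\Lambda^T\Lambda\preceq k^2nI$. Put $\lambda=\lambda_0/(k^2n)$.

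For $e\in E'$ and each $j$, place the $j$th pairwise effective stiffness of $e$ on the two ends of its edge in $\Gamma_j$. Let $\hat H_e$ be the sum of these matrices, so that $\Lambda^T\hat H_e\Lambda=H_e$. Factor $\hat H_e=\hat F_e^T\hat F_e$ with $O(1)$ rows, let $F_e=\hat F_e\Lambda$, and define
$$\hat K_e=\hat F_e^T\Big((F_e^+)^TK_eF_e^++I-F_eF_e^+\Big)\hat F_e .$$
By (5.1), the matrix in parentheses has its spectrum in $[k^{-2},\chi]$, and $F_e^+F_e$ is the projection onto $\operatorname{range}(K_e)$. Therefore
$$\Lambda^T\hat K_e\Lambda=K_e,\qquad k^{-2}\hat H_e\preceq\hat K_e\preceq\chi\hat H_e.\tag{5.5}$$

*Step 3: the weights.* Let $B_{e,v}$ be the diagonal block of $\hat H_e$ at vertex $v$. Define
$$\Sigma_v=\lambda I+\sum_{e\in E'}w_eB_{e,v},\qquad\omega_e=w_e\sum_v\operatorname{Tr}(\Sigma_v^{-1}B_{e,v}).$$
For any weights, $\sum_e\omega_e\le N$.

Start with all $w_e=1$. The weights will only decrease. Store a copy $\tilde\Sigma_v$ of $\Sigma_v$, and refresh it whenever $\det\Sigma_v<\frac12\det\tilde\Sigma_v$. Then $\Sigma_v\preceq\tilde\Sigma_v\preceq2\Sigma_v$. So the score $\tilde\omega_e$ computed from the stored copies satisfies $\tilde\omega_e\le\omega_e\le2\tilde\omega_e$. As long as some $\tilde\omega_e$ exceeds $2\alpha$, halve that $w_e$.

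Since $\omega_e\le2k^2w_e/\lambda$, each weight is halved $O(L)$ times. Each vertex is refreshed $O(L)$ times, each time at a cost proportional to its degree. The total time is $\tilde O(m)$.

At the end $\omega_e\le4\alpha$ for all $e$. A refresh never lowers a score, so every element that was ever halved has $\omega_e\ge\tilde\omega_e>\alpha$. There are at most $N/\alpha\le m'/2$ such elements.

*Step 4: few small eigenvalues.* Let $\hat H=\sum_ew_e\hat H_e$. Choose a block diagonal matrix $V$ with $V_v^T\Sigma_vV_v=I$, and write
$$G=V^T(\hat H+\lambda I)V=I+M.$$
The matrix $G$ is a direct sum over the pieces, and $M$ has zero diagonal blocks. A positive semidefinite matrix on two vertices is at most twice its block diagonal. Hence $\exp(-O(L))I\preceq G\preceq2I$.

The norm of the off-diagonal block of a positive semidefinite matrix is at most its trace. Each edge $e$ therefore contributes to $M$ a block of norm at most $\omega_e\le4\alpha$. Expanding the trace over closed walks and using (5.4), the part $M_Y$ of $M$ on a piece satisfies
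$$\operatorname{Tr}(2M_Y)^{2T}\le k\operatorname{Tr}(8\alpha A_Y)^{2T}\le k\sigma^4 .$$
So $G$ has at most $k\sigma^4$ eigenvalues below $1/2$ on each piece.

Apply Lemma 2.2 to each piece and multiply the result by $V$. In time $\tilde O(m\sigma^8)$ this gives a matrix $Z_0$ with
$$\tfrac1{27}I\preceq Z_0^T(\hat H+\lambda I)Z_0\preceq4I.$$
Products with $Z_0$ and $Z_0^T$ cost $O(n\sigma^4)$.

*Step 5: normalization.* Let $\hat K=\sum_ew_e\hat K_e$. By (5.5), the matrix $B=Z_0^T(\hat K+\lambda I)Z_0$ has its spectrum in $[1/(27k^2),4\chi]$. Let $\psi$ be the polynomial of Section 2.3 for this interval, and let $Z=Z_0\psi(B)$. Then
$$\tfrac12I\preceq Z^T(\hat K+\lambda I)Z\preceq I.$$
Factor $\hat K_e=J_e^TJ_e$ with $O(1)$ rows. Set $U_e=\sqrt{w_e}\,J_eZ$ and $\Xi=Z^{-1}\Lambda$.

Then $U^TU=Z^T\hat KZ\preceq I$. The identity in (5.3) follows from (5.5), and
$$\Xi^T\Xi\preceq2\Lambda^T(\hat K+\lambda I)\Lambda\preceq2(K'+\lambda_0I).$$
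The cost of a product follows from $\deg\psi=\tilde O(\sqrt\chi)$. ∎

The last lemma adapts the method of Lee and Sun [20] to blocks of rows and to implicitly given matrices.

**Lemma 5.5.** *Let $U$ have $N$ columns and $m$ blocks $U_e$ of $O(1)$ rows, with $\|U\|\le1$. Let products with $U$ and $U^T$ cost $W\ge m+N$. For $\epsilon\in(0,1)$, in time $\tilde O(WN^{3\gamma}/\epsilon^2)$ we can w.h.p. find $s\ge0$ with $O(N/\epsilon^2)$ nonzeros such that*
$$\Big\|\sum_e(s_e-1)U_e^TU_e\Big\|\le\epsilon .$$

*Proof.* Write $A_e=U_e^TU_e$ and set
$$p=\max(4,\lceil1/\gamma\rceil),\quad\zeta=\frac{\epsilon}{200p^2},\quad a=(20N)^{1/p},\quad J=\lceil a^2/\zeta^2\rceil,\quad h=\frac1{\zeta J},\quad\beta=4p\zeta h .$$
We maintain a linear combination $X$ of the $A_e$ and a barrier $u$, starting from $X=0$ and $u=1$. Put
$$R_\pm=(uI\mp X)^{-1},\qquad R=R_+\oplus R_-,\qquad\Phi=\operatorname{Tr}R^p.$$
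Initially $\Phi=2N$. As long as $\|X\|<u$ and $\Phi\le20N$, we have $\|R\|\le a$ and $\operatorname{Tr}R\le2N+\Phi\le22N$.

*A step.* The algorithm takes $J$ steps, during which $u\le1+J\beta=1+4p$. In each step it computes numbers $\rho_e$ between $\operatorname{Tr}((R_++R_-)A_e)$ and four times that value. These are twice the sums, over block $e$ and both signs, of the estimated squared row norms of $U\psi(uI\mp X)$, where $\psi$ is the polynomial for $[1/a,2u]$. The cost is $\tilde O(W\sqrt a)$.

Let $\pi_e=\min(1,h\rho_e/\zeta)$; blocks with $\rho_e=0$ are zero and are ignored. Independently for each $e$, let $\xi_e=h/\pi_e$ with probability $\pi_e$, and $\xi_e=0$ otherwise. Add $\Delta=\sum_e(\xi_e-h)A_e$ to $X$, and add $\beta$ to $u$.

*The increment is small.* Let $Y_0=R^{1/2}(\Delta\oplus(-\Delta))R^{1/2}$. Only blocks with $\pi_e<1$ contribute to it. For these, $\|\xi_eR_\pm^{1/2}A_eR_\pm^{1/2}\|\le\zeta$ and $\mathrm E\,\xi_e=h$. Since $\sum_eA_e\preceq I$,
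$$\mathrm E\,Y_0=0,\qquad\mathrm E\,Y_0^2\preceq\zeta hR .$$
Up to sign, each of the two diagonal blocks of $Y_0$ is a sum of independent positive semidefinite matrices minus its mean. That mean has norm at most $ha\le\zeta/a$.

Call the step *good* if $\|Y_0\|\le1/(4p)$. We have $12p\zeta\le\sqrt\zeta$ and $1/(4p\zeta)\ge50p$. By Theorem 2.1, the step is not good with probability at most
$$2N(12p\zeta/a)^{1/(4p\zeta)}\le2N\zeta^3a^{-p-2}\le\frac1{10J}.$$

*The potential.* Let $Y=Y_0-\beta R$. Since $\beta\|R\|\le1/(4p)$, a good step has $\|Y\|\le1/(2p)$. It therefore preserves $\|X\|<u$, and it replaces $R$ by $R^{1/2}(I-Y)^{-1}R^{1/2}$.

For $p\ge4$ and $|y|\le1/(2p)$, Taylor's theorem gives $(1-y)^{-p}\le1+py+2p^2y^2$. The right side is positive for all real $y$. By the Lieb–Thirring inequality, the new potential $\Phi'$ satisfies
$$\mathrm E(\Phi'\,\mathbf 1_{\rm good})\le\mathrm E\operatorname{Tr}\big(R^p(I+pY+2p^2Y^2)\big)\le\Phi+\big(-p\beta+2p^2\zeta h+2p^2\beta^2\|R\|\big)\operatorname{Tr}R^{p+1}\le\Phi .$$

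For the analysis, set $\Phi$ to zero after a step that is not good or a wrong estimate, and freeze it once it exceeds $20N$. This gives a nonnegative supermartingale, which exceeds $20N$ with probability at most $1/10$. Until one of these events occurs, the expected total number of nonzero $\xi_e$ is at most $J\cdot88Nh/\zeta=88N/\zeta^2$. By Markov's inequality and a union bound, with probability at least $1/2$ none of the events occurs and at most $880N/\zeta^2$ blocks are selected.

*The output.* Let $s_e$ be $\zeta$ times the sum of $\xi_e$ over all steps. Then $\sum_e(s_e-1)A_e=\zeta X$. In a successful run its norm is at most $\zeta(1+4p)\le\epsilon/2$.

We make $O(L)$ runs. We accept one that selects at most $880N/\zeta^2$ blocks and whose power method estimate of $\|\zeta X\|$ is at most $\epsilon/2$. The time is $\tilde O(JW\sqrt a)$, which is within the stated bound. ∎

We now combine the lemmas.

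*Proof (of Theorem 5.1).* We work in phases. Let $K^{(t)}$ be the current reweighted sum and $m_t$ its number of elements, with $K^{(0)}=K$. Reweighting preserves (5.1). We stop when $m_t\le C_3n/\epsilon^2$.

In phase $t$, apply Lemma 5.4 to $K^{(t)}$. Then apply Lemma 5.5 to the resulting $U$, with accuracy
$$\epsilon_t=C_1\sqrt{n/m_t}+\frac{\epsilon}{C_2\log m}.$$
Multiply each element $e\in E'$ by $1-w_e+s_ew_e\ge0$, and leave the other elements unchanged.

For large $C_1$, at most $cm_t/4\le|E'|/4$ of the $s_e$ are nonzero. At least half of $E'$ has $w_e=1$. So at least $|E'|/4$ elements disappear, and $m_{t+1}\le(1-c/4)m_t$. There are therefore $O(\log m)$ phases, and the terms $\sqrt{n/m_t}$ grow geometrically. For large $C_2$ and $C_3\ge C_0$, this gives $\sum_t\epsilon_t\le\epsilon/6$.

Suppose inductively that $K^{(t)}\preceq2K$, which also gives the trace hypothesis of Lemma 5.4. By (5.3),
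$$\pm\big(K^{(t+1)}-K^{(t)}\big)\preceq\epsilon_t\,\Xi^T\Xi\preceq2\epsilon_t(2K+\lambda_0I).$$
The left side is a combination of the $K_e$, so it annihilates $\operatorname{null}(K)$. On $\operatorname{range}(K)$ we have $\lambda_0I\preceq K$. It follows that
$$\pm\big(K^{(t+1)}-K^{(t)}\big)\preceq6\epsilon_tK .$$
Summing over the phases gives $\pm(K^{(t+1)}-K)\preceq\epsilon K$. This continues the induction and proves the approximation bound.

Each phase takes time $\tilde O(m\sigma^8\sqrt\chi/\epsilon^2)$. Running the algorithm with $\gamma/8$ in place of $\gamma$ gives the stated time. The total failure probability is at most $\delta$, and a failed run is stopped when it exceeds the time bound. ∎

**Note 5.6.** Elements with large or infinite $\chi_e$ can be left out of the phases and kept as they are. The same proof then applies to every finite element matrix with elements of size at most $k$, and to every chosen threshold $\chi\ge1$. It returns $O(n/\epsilon^2)$ elements in addition to those with $\chi_e>\chi$.

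**Comparison with effective stiffness sampling.** To reach condition number $(1+\epsilon)/(1-\epsilon)$, the main theorem of [3] draws $\Theta(\epsilon^{-2}\tau_K\log(n/\delta))$ samples. For well-formed matrices with elements of bounded size, $\tau_K=\Theta(n)$ [3, Section 5]. Theorem 5.1 thus keeps $O(\tau_K/\epsilon^2)$ elements, with no logarithm and no dependence on $\delta$. For trusses and frames with constant $\epsilon$, the bounds compare as follows.

| Method | Elements | Time |
|---|---|---|
| Effective stiffness sampling [3], with probabilities from [8] | $O(n\log n)$ | $\tilde O(m+n^2)$ |
| Barrier method [9] | $O(n)$ | $O(mn^3)$ |
| Solver-based linear-size methods [14, 20, 21, 30] | $O(n)$ | at least that of solving the system, $\tilde O(m+n^2)$ at present |
| Theorem 5.1 | $O(n)$ | $\tilde O(mn^\gamma)$ |

## 6 Computing Upper Bounds on the Leverages

The same construction supplies probabilities for independent sampling, through [3, Theorem 6.2].

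**Theorem 6.1.** *Under the assumptions of Theorem 5.1, in time $\tilde O(mn^\gamma\sqrt\chi)$ and with probability at least $1-\delta$ we can compute numbers $\tilde\tau_e\ge\tau_e$ with*
$$\sum_e\tilde\tau_e=O\big(n\log(2+m/n)\big).$$

*Proof.* Apply Lemma 5.4, with $\gamma/8$, to the sum $K'\preceq K$ of the elements that have no bound yet. If $w_e=1$, then (5.3) gives $K_e\preceq2\|U_e\|^2(K+\lambda_0I)$. Restricting to $\operatorname{range}(K)$ gives $\tau_e\le4\|U_e\|_F^2$.

For these elements, let $\tilde\tau_e$ be four times the sum of the estimated squared row norms of $U_e$. These numbers sum to at most $8\|U\|_F^2\le8N=O(n)$. Each round handles a constant fraction of the remaining elements. After $O(\log(2+m/n))$ rounds fewer than $C_0n$ remain, and for them we take $\tilde\tau_e=1$. ∎

## 7 Discussion and Conclusions

Finite element matrices with bounded element size and bounded pair condition number can be sparsified to optimal size in almost-linear time. This holds even though the class contains systems that are as hard to solve as general ones. The result has the following limitations.

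* **Elements that are not controlled by pairs.** If $\chi_e=\infty$ for most elements, as for a rank-one element that couples three nodes, our results give no reduction. We do not know whether $O(n)$ elements can be found in almost-linear time in that case, or whether the factor $\sqrt\chi$ can be removed.
* **Constants and arithmetic.** The constants grow very quickly with $k$ and $1/\gamma$, and the analysis assumes exact arithmetic. We have run no experiments. The theorem matters for models with many more elements than unknowns, such as dense trusses and nonlocal discretizations.
* **Fill.** The sparsifier has $O(n)$ nonzeros, but it need not have a sparse factor. The third problem raised in [3] is therefore not addressed. By [19], a fast solver for all our sparsifiers would give a fast solver for general sparse systems.
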